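# DEMICONTRACTIVE OPERATORS AS SUMS OF FINITE FAMILIES OF PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the residual $I-S$ of a demicontractive operator $S:\mathbb R^d\to\mathbb R^d$, $d\ge2$, is a finite sum of continuous pseudomonotone operators that vanish on $\mathrm{Fix}(S)$, and how many summands are needed. Let $C$ be a nonempty compact convex set. For $d\ge3$, every continuous demicontractive $S$ with $\mathrm{Fix}(S)=C$ has such a decomposition if and only if $C$ is a polytope. For $d=2$, three summands suffice for every $C$. If $C$ is a point, $2d-1$ summands suffice, and $d+1$ always suffice exactly when $d=2,4,8$. For smooth $S$ with one fixed point, and summands differentiable away from that point, we prove a lower bound through immersions of real projective spaces. The optimal number of summands is then $2d-O(\log d)$, and we determine it for $d\le10$ and for $d=2^r+1,\ 2^r+2$ with $r\ge1$. In infinite dimensions a finite decomposition need not exist.

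**Keywords.** Equilibrium problem, Pseudomonotone operator, Demicontractive operator, Common solution, Immersion of projective space.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 90C33, 52B11, 57R42

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] is a common format for optimization problems, variational inequalities and fixed point problems. Let $H$ be a real Hilbert space and let $h_1,\dots,h_N:H\times H\to\mathbb R$ be bifunctions. A common solution of this family is a point $p$ such that
$$h_j(p,y)\ge0\quad\text{for all }y\in H\text{ and }1\le j\le N.\tag{1.1}$$
The bifunctions are usually assumed to be pseudomonotone in the sense of Karamardian [2]. Problem (1.1) is often combined with fixed point problems for the demicontractive operators of Hicks and Kubicek [3] and Măruşter [4].

Jolaoso et al. [5] and Chugh et al. [6] proposed line search methods for the combined problem. The method of [6] treats each of its two families through a weighted sum. The demicontractive operators are averaged. The bifunctions are merged into a single half-space, whose normal is $\sum_j\alpha_jF_j(v^j)$ when $h_j(x,y)=\langle F_j(x),y-x\rangle$. Here the $v^j$ are the trial points of the line search.

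These two kinds of sum behave differently. An average of demicontractive operators with a common fixed point is again demicontractive. A sum of pseudomonotone operators need not be pseudomonotone, and it may acquire solutions that are not common solutions; see Ha et al. [7]. It does retain the inequality $\langle\sum_j\alpha_jF_j(x),x-p\rangle\ge0$ at every common solution $p$, and demicontractive residuals satisfy the same inequality. This suggests the following question.

*Is every demicontractive fixed point problem the sum of a finite family of pseudomonotone equilibrium problems whose common solutions are its fixed points? If so, how large must the family be?*

The closest results known to us come from economics. The weak axiom of revealed preference makes the negative of an individual excess demand pseudomonotone; see [8]. Following Sonnenschein [9] and Mantel [10], Debreu [11] showed that every continuous excess demand function for $d$ goods is a sum of $d$ individual ones on a compact set of positive prices. In general $d$ summands are necessary [11, 12]. Chiappori and Ekeland [13] proved a local theorem for analytic market demand, again with $d$ summands. These results concern part of the positive orthant, and they do not require the summands to share a solution set. To our knowledge, the question above has not been studied.

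In this paper we answer it for operators defined on the whole space whose fixed point sets are compact. The main conclusions are as follows.

1. In $\mathbb R^d$ with $d\ge3$, all continuous demicontractive operators with a given fixed point set can be decomposed if and only if that set is a polytope. In the plane three summands always suffice (Theorem 3.7).
2. For a continuous operator with one fixed point, $2d-1$ summands suffice. The optimal number is at least $d+1$, with equality exactly for $d=2,4,8$ (Theorem 3.8).
3. For smooth operators with one fixed point and summands differentiable away from it, the optimal number is $2d-O(\log d)$. For $d=2,\dots,10$ it equals $3,5,5,9,9,9,9,17,17$ (Theorem 3.8).
4. In infinite dimensions the answer is negative, even for a smooth operator with one fixed point (Example 2.4).

## 2. Preliminaries

This section fixes the terminology and lists the known results that we use. We write $P_C$ for the metric projection onto $C$, $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$, and $s^\pm=\max\{\pm s,0\}$.

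**Definition 2.1.** (i) An operator $S:H\to H$ is *demicontractive* if $\mathrm{Fix}(S)\ne\emptyset$ and, for some $\eta\in[0,1)$,
$$\|Sx-p\|^2\le\|x-p\|^2+\eta\|x-Sx\|^2\quad\text{for all }x\in H,\ p\in\mathrm{Fix}(S).$$
In terms of the residual $G=I-S$, this reads
$$\langle G(x),x-p\rangle\ge\tfrac{1-\eta}{2}\|G(x)\|^2.\tag{2.1}$$

(ii) An operator $F:H\to H$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Equivalently,
$$\langle F(x),w\rangle\ge0\ \Longrightarrow\ \langle F(x+tw),w\rangle\ge0\quad\text{for all }t\ge0.\tag{2.2}$$

Monotone operators are pseudomonotone, and multiplication by any positive function preserves pseudomonotonicity. If $F$ is pseudomonotone and $F(p)=0$, then
$$\langle F(x),x-p\rangle\ge0\quad\text{for all }x.\tag{2.3}$$

**Definition 2.2.** A *decomposition of length $N$* of $G:H\to H$ is a representation
$$G=F_1+\dots+F_N$$
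in which each $F_j:H\to H$ is continuous, pseudomonotone and zero on $G^{-1}(0)$. It is *regular* if each $F_j$ is differentiable outside $G^{-1}(0)$. A decomposition of a demicontractive operator $S$ means a decomposition of $I-S$.

**Assumption 1** ([6]). The bifunction $h$ satisfies the following conditions.

1. $h(x,y)\ge0$ implies $h(y,x)\le0$.
2. $h(\cdot,y)$ is continuous for each $y$.
3. $h(x,\cdot)$ is convex and subdifferentiable for each $x$.

**Remark 2.3.** Let $\alpha_1,\dots,\alpha_N>0$. A decomposition of $S$ gives bifunctions $h_j(x,y)=\alpha_j^{-1}\langle F_j(x),y-x\rangle$. They satisfy Assumption 1, their common solution set is $\mathrm{Fix}(S)$, and
$$\sum_j\alpha_jh_j(x,y)=\langle x-Sx,y-x\rangle .$$
In $\mathbb R^d$, every family with these three properties arises in this way. Indeed, condition 1 gives $h_j(x,x)\le0$, so the identity forces $h_j(x,x)=0$. Convex functions with an affine sum are affine, so $\alpha_jh_j(x,y)=\langle F_j(x),y-x\rangle$ for some $F_j$. Condition 2 makes $F_j$ continuous. Thus nothing is lost by working with operators.

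**Example 2.4.** Fix a unit vector $e\in H$ and a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. Then
$$Sx=2\zeta(\|x-e\|)(x-e)$$
is smooth and demicontractive, with $\mathrm{Fix}(S)=\{0\}$. If $I-S$ is a sum of $N$ pseudomonotone operators, then $N\ge\dim H$.

*Proof.* The first assertion follows from $\|Sx\|\le\frac23\|x\|$. Let $G=I-S=\sum_jF_j$, and suppose that $w\neq0$ is orthogonal to every $F_j(e)$. Then $w$ is orthogonal to $G(e)=e$. For small $t>0$ we have $G(e+tw)=e-tw$, so $\langle G(e+tw),w\rangle<0$. This contradicts (2.2) for the $F_j$. Hence the vectors $F_j(e)$ span $H$. □

This dimension count is the analogue of the one in [11, 12]. From now on $H=\mathbb R^d$ with $d\ge2$.

Call a skew-symmetric bilinear map $\omega:\mathbb R^d\times\mathbb R^d\to\mathbb R^k$ *nonsingular* if $\omega(x,y)\ne0$ whenever $x,y$ are linearly independent. The following constructions are classical; compare [14].

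**Lemma 2.5.** *A nonsingular skew-symmetric map exists with $k=2d-3$. One also exists with $k=2d-5$ if $d\ge4$ is even, and with $k=7$ if $d\le8$.*

*Proof.* Identify $\mathbb R^d$ with the real polynomials of degree less than $d$. The Wronskian $xy'-x'y$ has degree at most $2d-4$, and it vanishes only for dependent $x,y$.

For $d=2n$, use complex polynomials of degree less than $n$. Take the Wronskian, which lies in $\mathbb C^{2n-3}$, together with the imaginary part of a Hermitian inner product. Both vanish only when $x,y$ are dependent over $\mathbb R$.

For $d\le8$, embed $\mathbb R^d$ in the octonions and take $\mathrm{Im}(\bar xy)$. If $\bar xy=\lambda\in\mathbb R$, then $\|x\|^2y=\lambda x$. □

**Lemma 2.6** (Klee [15]). *A compact convex subset of $\mathbb R^d$, $d\ge3$, is a polytope if all its orthogonal projections onto two-dimensional subspaces are polytopes.*

**Lemma 2.7.** *The following statements hold.*

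(i) (Bott–Milnor [16], Kervaire [17]) *For $d\ge2$, the sphere $\mathbb S^{d-1}$ is parallelizable only if $d\in\{2,4,8\}$.*

(ii) (Hirsch [18]) *If the tangent bundle of a smooth $n$-manifold is a subbundle of the trivial bundle of rank $k>n$, then the manifold immerses in $\mathbb R^k$.*

(iii) ([19, §4]) *We have $H^*(\mathbb{RP}^n;\mathbb Z_2)=\mathbb Z_2[a]/(a^{n+1})$, compatibly with restriction to projective subspaces. The total Stiefel–Whitney class of $T\mathbb{RP}^n$ is $(1+a)^{n+1}$.*

(iv) (Davis [20]) *If $\alpha(m)$ is the number of ones in the binary expansion of $m\ge1$, then $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$.*

## 3. Main Results

We first construct, for each compact convex set, an operator that is hard to decompose. We then give a general method of decomposition and prove the two main theorems.

Let $C\subset\mathbb R^d$ be nonempty, compact and convex. Put $R=\max_{p\in C}\|p\|$ and $\sigma(u)=\max_{p\in C}\langle u,p\rangle$. For $x\notin C$ define
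$$K(x)=\{s(x-p):s\ge0,\ p\in C\},\qquad D(x)=\{g:\langle g,x-p\rangle\ge0\text{ for all }p\in C\}.$$
The cone $K(x)$ is closed, convex and pointed, and $D(x)$ is its dual cone. By (2.1), the residual $G$ of a continuous demicontractive operator with fixed point set $C$ satisfies
$$G\text{ is continuous},\qquad G=0\text{ on }C,\qquad\langle G(x),x-p\rangle>0\ \text{ for }x\notin C,\ p\in C.\tag{3.1}$$

**Construction 3.1.** Let $\chi(s)=s\exp(-1/s)$ for $s>0$ and $\chi(s)=0$ for $s\le0$. Choose a smooth curve $u:[0,\infty)\to\mathbb S^{d-1}$, constant near $0$, such that $u([n,n+1])$ is $n^{-2}$-dense in $\mathbb S^{d-1}$ for every $n\ge1$. With $u=u(\|y\|)$, put
$$B(y)=\exp(-\|y\|^2)(y-P_Cy)+\chi\big(\langle u,y\rangle-\sigma(u)\big)\,u,$$
$$G_C(y)=\tfrac14\exp(-\|y\|^2)B(y),\qquad S_C=I-G_C .$$

**Lemma 3.2.** *The operator $S_C$ is continuous and demicontractive, and $\mathrm{Fix}(S_C)=C$. It is of class $C^\infty$ when $C=\{0\}$. If a line $x+\mathbb Rw$ misses $C$, then $\langle G_C(x+tw),w\rangle<0$ for some $t>0$.*

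*Proof.* The regularity statements are clear from the formula. Let $\delta=\|y-P_Cy\|$ and $p\in C$. Since $\langle u,y\rangle-\sigma(u)\le\delta$ and $\chi(s)\le s^+$, we have $\|B(y)\|\le2\delta$. The second term of $B(y)$ is nonzero only if $\langle u,y-p\rangle>0$. Therefore
$$\langle B(y),y-p\rangle\ge\exp(-\|y\|^2)\delta^2\ge\tfrac14\exp(-\|y\|^2)\|B(y)\|^2 .$$
Hence $G_C^{-1}(0)=C$ and $\langle G_C(y),y-p\rangle\ge\|G_C(y)\|^2$, which implies (2.1).

Now let the line miss $C$, with $\|w\|=1$. Strict separation gives a unit vector $e\perp w$ such that $\langle e,x\rangle-\sigma(e)=2\gamma>0$. For large $n$, choose $r_n\in[n,n+1]$ with
$$u_n:=u(r_n)=e-\frac{\gamma}{2n}w+O(n^{-2}).$$
Choose $t_n>0$ such that $y_n=x+t_nw$ has norm $r_n$. For large $n$,
$$\langle u_n,y_n\rangle-\sigma(u_n)\ge2\gamma-\|u_n-e\|(n+1+R)\ge\gamma,\qquad\langle u_n,w\rangle\le-\frac{\gamma}{4n}.$$
As $\chi$ is nondecreasing, it follows for large $n$ that
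$$\langle B(y_n),w\rangle\le\exp(-n^2)(n+1+R)-\frac{\gamma\chi(\gamma)}{4n}<0.\qquad\square$$

**Lemma 3.3.** *Every decomposition $G_C=F_1+\dots+F_N$ satisfies*
$$\{w:\langle F_j(x),w\rangle\ge0\text{ for all }j\}=K(x)\quad\text{for every }x\notin C.\tag{3.2}$$

*Proof.* The inclusion $\supset$ follows from (2.3). Let $w\ne0$ belong to the left side. Applying (2.2) to each $F_j$ and adding, we get $\langle G_C(x+tw),w\rangle\ge0$ for all $t\ge0$. By Lemma 3.2, the line $x+\mathbb Rw$ contains a point $p\in C$. Write $x-p=sw$. Then
$$0<\langle G_C(x),x-p\rangle=s\langle G_C(x),w\rangle .$$
Thus $s>0$ and $w\in K(x)$. □

For the positive results, call continuous pseudomonotone operators $\Phi_1,\dots,\Phi_N$ that vanish on $C$ a *generating family* for $C$ if there is $L>0$ with the following property. For every $x\notin C$, each $g\in D(x)$ can be written as
$$g=\sum_jc_j\Phi_j(x),\qquad c_j\ge0,\qquad\sum_jc_j\|\Phi_j(x)\|\le L\|g\|.\tag{3.3}$$

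**Lemma 3.4.** *Let $\Phi_1,\dots,\Phi_N$ be a generating family for $C$, and let $G$ satisfy (3.1). Then $G$ has a decomposition $G=\sum_jc_j\Phi_j$ with positive functions $c_j$. It can be chosen regular if $G$ and the $\Phi_j$ are differentiable outside $C$.*

*Proof.* Fix $x_0\notin C$. By (3.1) and the compactness of $C$, the vector $G(x_0)$ lies in the interior of $D(x_0)$. Apply (3.3) to $G(x_0)-\varepsilon\sum_j\Phi_j(x_0)$ with small $\varepsilon>0$, and add $\varepsilon$ to each coefficient. This solves, at $x=x_0$, the system
$$G(x)=\sum_jc_j\Phi_j(x),\qquad c_j>0,\qquad\sum_jc_j\|\Phi_j(x)\|<2L\|G(x)\|.\tag{3.4}$$

Since $D(x_0)$ has interior points, some $d$ of the vectors $\Phi_j(x_0)$ form a basis. Keep the other coefficients constant and determine these $d$ by Cramer's rule. We obtain a continuous solution of (3.4) near $x_0$, which is differentiable if the data are.

For each $x$, the system (3.4) is convex in $(c_j)$. A smooth partition of unity therefore gives a solution on all of $\mathbb R^d\setminus C$, with the same regularity. Put $c_j=1$ on $C$ and $F_j=c_j\Phi_j$. Each $F_j$ is pseudomonotone. It is continuous at the points of $C$ because $\|F_j\|\le2L\|G\|$. □

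**Lemma 3.5.** *Generating families exist in the following cases.*

(i) *If $C=\{0\}$ and there is a nonsingular skew-symmetric map into $\mathbb R^k$, there is a generating family of $k+2$ monotone linear operators.*

(ii) *If $C$ is a polytope defined by $m$ linear inequalities, there is one with $m(m-1)$ members.*

(iii) *If $d=2$, there is one with three members.*

*Proof.* (i) Write the components of the map as $\langle A_jx,y\rangle$, with skew-symmetric matrices $A_1,\dots,A_k$. Nonsingularity says that $A_1x,\dots,A_kx$ span $x^\perp$ for every $x\ne0$. Put $A_0=-(A_1+\dots+A_k)$ and take the family $I,A_0,\dots,A_k$.

By homogeneity it suffices to check (3.3) for $\|x\|=1$. The linear map $(s,\lambda)\mapsto sx+\sum_{j\ge1}\lambda_jA_jx$ is onto $\mathbb R^d$. Its Moore–Penrose right inverse is continuous in $x$, and so is bounded on the sphere. Thus every $g\in D(x)$ has the form
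$$g=sx+\sum_{j\ge1}\lambda_jA_jx,\qquad|\lambda_j|\le L'\|g\|,\qquad s=\langle g,x\rangle\in[0,\|g\|],$$
with $L'$ independent of $x$. Adding $L'\|g\|(A_0+\dots+A_k)x=0$ gives (3.3).

(ii) Let $C=\{x:\ell_i(x)\le0,\ 1\le i\le m\}$, where $\ell_i(x)=\langle a_i,x\rangle-\beta_i$ and $\|a_i\|=1$. For $i\ne k$ define
$$\Phi_{ik}=\ell_i^+\ell_k^-\,a_i+\big((\ell_i^+)^2+\ell_k^+\big)a_k .$$
These operators are continuous and vanish on $C$.

To prove pseudomonotonicity, put $(s,t)=(\ell_i(x),\ell_k(x))$ and $(s',t')=(\ell_i(y),\ell_k(y))$. Up to a positive factor, $\langle\Phi_{ik}(x),y-x\rangle$ equals
$$\varphi(x,y)=\begin{cases}0&\text{if }s\le0,\ t\le0\quad(\text{region }0),\\ st'-ts'&\text{if }s>0,\ t\le0\quad(\text{region }1),\\ t'-t&\text{if }t>0\quad(\text{region }2).\end{cases}$$
We must exclude the possibility that one of $\varphi(x,y),\varphi(y,x)$ is nonnegative and the other positive. By symmetry there are three cases.

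- If $x,y$ lie in the same region, the two numbers have sum zero.
- If $x$ lies in region 0, then $\varphi(x,y)=0$ and $\varphi(y,x)\le0$.
- If $x$ lies in region 1 and $y$ in region 2, then $\varphi(y,x)<0$.

Hence $\Phi_{ik}$ is pseudomonotone.

Let $x\notin C$ and $g\in D(x)$. By linear programming duality there is $\lambda\in\mathbb R^m_+$ with $\sum_i\lambda_ia_i=g$ and $\sum_i\lambda_i\beta_i=\sigma(g)$. Choose a basic solution, so that the $a_i$ with $\lambda_i>0$ are linearly independent. Then $\sum_i\lambda_i\le L\|g\|$, where $L$ depends only on $a_1,\dots,a_m$. Moreover,
$$\sum_i\lambda_i\ell_i(x)=\langle g,x\rangle-\sigma(g)\ge0 .$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Since some $\ell_i(x)$ is positive, the cone $\{\mu\in\mathbb R^m_+:\sum_i\mu_i\ell_i(x)\ge0\}$ is generated by the vectors
$$e_k\quad(\ell_k(x)>0),\qquad\ell_k^-(x)e_i+\ell_i(x)e_k\quad(\ell_i(x)>0\ge\ell_k(x)).$$
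The map $\mu\mapsto\sum_i\mu_ia_i$ sends each generator to a positive multiple of some $\Phi_{ik}(x)$. Expand $\lambda$ in these generators and apply this map. All the generators have nonnegative entries, so the norms of the resulting terms add up to at most $\sum_i\lambda_i$. This proves (3.3).

(iii) Let $J$ be the counterclockwise rotation through $\pi/2$. For $x\notin C$, the cone $K(x)$ is a sector of angle less than $\pi$, possibly a ray. Let $k_-(x),k_+(x)$ be its unit edge vectors in counterclockwise order. They are continuous in $x$, because locally their arguments are the minimum and maximum over $p\in C$ of a continuous branch of $\arg(x-p)$. The edges of $D(x)$ are $Jk_-(x)$ and $-Jk_+(x)$. Put
$$\Phi_1=\operatorname{dist}(\cdot,C)\,Jk_-,\qquad\Phi_2=-\operatorname{dist}(\cdot,C)\,Jk_+,\qquad\Phi_3=I-P_C,$$
with $\Phi_1=\Phi_2=0$ on $C$. These operators are continuous, and $\Phi_3$ is monotone. The vector $\Phi_3(x)$ lies in $K(x)\cap D(x)$, so it divides $D(x)$ into two sectors of angle at most $\pi/2$. This gives (3.3) with $L=\sqrt2$.

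For $x\notin C$ choose $c(x)\in C$ such that $x-c(x)$ is a positive multiple of $k_-(x)$. For $x\in C$ put $c(x)=x$. The operator $\Psi(x)=J(x-c(x))$ satisfies $\langle\Psi(x),p-x\rangle\le0$ for all $p\in C$. Taking $p=c(y)$, we get
$$\langle\Psi(x),y-x\rangle\le\langle J(x-c(x)),\,y-c(y)\rangle .$$
The right side is antisymmetric in $x,y$, so $\Psi$ is monotone. Its positive multiple $\Phi_1$ is therefore pseudomonotone. The same argument with $-J$ and $k_+$ applies to $\Phi_2$. □

The next lemma gives the antipodal symmetry that leads to projective spaces.

**Lemma 3.6.** *Let $F$ be pseudomonotone with $F(0)=0$, and put $b(x)=\langle F(x),x\rangle\ge0$. Let $x\ne0$ and $b(x)=0$.*

(i) *We have $b(tx)=0$ for $0<t<1$.*

(ii) *Suppose that $F$ is differentiable outside $0$. If $t\ne0$ and $b(tx)=0$, then $tF(tx)=\lambda F(x)$ for some $\lambda>0$.*

*Proof.* (i) By (2.2) with $w=-x$, we have $b(tx)\le0$.

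(ii) Let $\langle F(x),v\rangle\ge0$ and put $y=tx+\varepsilon v$ with $\varepsilon>0$. Then $\langle F(x),y-x\rangle\ge0$, so
$$0\le\langle F(y),y-x\rangle=\Big(1-\frac1t\Big)b(y)+\frac{\varepsilon}{t}\langle F(y),v\rangle .$$
The function $b$ is differentiable at $tx$ and attains its minimum $0$ there. Hence $b(y)=o(\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $\langle tF(tx),v\rangle\ge0$.

Replacing $(x,t,v)$ by $(tx,1/t,tv)$ gives the converse implication. Thus the linear functionals defined by $F(x)$ and $tF(tx)$ are nonnegative on the same set, which proves (ii). □

**Theorem 3.7.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex. For $d\ge3$, the following statements are equivalent.*

(a) *Every continuous demicontractive $S:\mathbb R^d\to\mathbb R^d$ with $\mathrm{Fix}(S)=C$ has a decomposition.*

(b) *The operator $S_C$ has a decomposition.*

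(c) *The set $C$ is a polytope.*

*If $C$ is defined by $m$ linear inequalities, length $m(m-1)$ suffices in (a). For $d=2$, statement (a) holds for every $C$, with length three.*

*Proof.* Lemmas 3.4 and 3.5 give (c)⇒(a) and the last two assertions. Lemma 3.2 gives (a)⇒(b).

Assume (b), with length $N$. By (3.2), each pointed cone $K(x)$ is defined by $N$ linear inequalities, so it has at most $2^N$ extreme rays. Fix a unit vector $e$ and let $\Pi$ be the orthogonal projection onto $e^\perp$. For $t>R$,
$$K(te)\cap\{w:\langle w,e\rangle=t\}=te-C_t,\qquad C_t=\Big\{\frac{t}{t-\langle p,e\rangle}\,\Pi p:\ p\in C\Big\}.$$
This section meets every ray of $K(te)$. Therefore $C_t$ is the convex hull of at most $2^N$ points.

As $t\to\infty$, the sets $C_t$ converge to $\Pi C$ in the Hausdorff metric. Passing to a subsequence along which these points converge, we see that $\Pi C$ is a polytope. Since $d\ge3$, every two-dimensional subspace lies in some $e^\perp$. Lemma 2.6 now gives (c). □

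We turn to operators $S:\mathbb R^d\to\mathbb R^d$ with exactly one fixed point, and define two numbers.

- $\nu_0(d)$ is the least $N$ such that every continuous demicontractive operator of this kind has a decomposition of length $N$.
- $\nu(d)$ is the least $N$ such that every $C^\infty$ demicontractive operator of this kind has a regular decomposition of length $N$.

**Theorem 3.8.** *Let $d\ge2$ and $l=\lceil\log_2d\rceil$.*

(i) *Both $\nu_0(d)$ and $\nu(d)$ are at most $2d-1$. They are at most $2d-3$ for even $d\ge4$, and at most $9$ for $d\le8$.*

(ii) *We have $\nu_0(d)\ge d+1$, with equality if and only if $d\in\{2,4,8\}$.*

(iii) *The space $\mathbb{RP}^{d-1}$ immerses in $\mathbb R^{\nu(d)-1}$, and*
$$\nu(d)\ge\max\{2^l+1,\ 2d-6l\}.$$

*In particular, $\nu(d)=2^l+1$ for $2\le d\le10$, and for $d=2^r+1$ and $d=2^r+2$ with $r\ge1$.*

*Proof.* After a translation the fixed point is $0$. Part (i) follows from Lemmas 2.5, 3.4 and 3.5(i). The last assertion follows by comparing (i) and (iii).

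For the lower bounds, let $F_1,\dots,F_N$ be a decomposition of the smooth operator $S_{\{0\}}$. Put $b_j(x)=\langle F_j(x),x\rangle\ge0$. For $x\ne0$, (3.2) says that only the nonnegative multiples $w$ of $x$ satisfy $\langle F_j(x),w\rangle\ge0$ for all $j$. This has two consequences.

**(A)** For every $x\ne0$ there is $j$ with $b_j(x)>0$.

**(B)** For every $x\ne0$ and $v\notin\mathbb Rx$ there is $j$ with $b_j(x)=0$ and $\langle F_j(x),v\rangle>0$.

Indeed, if (A) failed, then $w=-x$ would satisfy all the inequalities. If (B) failed, then $w=Mx-v$ would satisfy them for large $M$.

**Step 1: Proof of (ii).** By (B), the vectors $F_j(x)$ with $b_j(x)=0$ positively span the $(d-1)$-dimensional space $x^\perp$. There are therefore at least $d$ of them, and (A) gives $N\ge d+1$.

Suppose that $N=d+1$. At each point of $\mathbb S^{d-1}$ exactly one $b_j$ is then positive. The sets $\{b_j>0\}$ are open and the sphere is connected, so the index is the same at all points. The other $d$ operators are tangent to the sphere and positively span each tangent space.

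Any $d-1$ of these are linearly independent at each point. Otherwise some nonzero tangent vector $v$ would be orthogonal to all of them, and the remaining one would have positive inner product with both $v$ and $-v$. Thus $\mathbb S^{d-1}$ is parallelizable, and $d\in\{2,4,8\}$ by Lemma 2.7(i). In these three dimensions, (i) gives equality.

For the rest of the proof the decomposition is regular.

**Step 2: Construction of odd tangent fields.** Define the closed sets
$$Z_j=\{x\in\mathbb S^{d-1}:b_j(tx)=0\text{ for all }t>0\}.$$
Let $x\in\mathbb S^{d-1}$ and $v\notin\mathbb Rx$. Apply (B) at the points $nx$, $n\in\mathbb N$. Some index $j$ occurs for infinitely many $n$. For this index, Lemma 3.6(i) gives $x\in Z_j$, and Lemma 3.6(ii) gives $\langle F_j(x),v\rangle>0$.

Next fix $j$. Let $E$ be the union of the closed set $\{x\in Z_j:F_j(x)=0\}$ and its negative. By Lemma 3.6(ii) with $t=-1$, a point $x\in Z_j$ belongs to $E$ only if $F_j(x)=0$. Consider the fields
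$$\frac{F_j(x)}{\|F_j(x)\|}\ \text{ on }Z_j\setminus E,\qquad-\frac{F_j(-x)}{\|F_j(-x)\|}\ \text{ on }(-Z_j)\setminus E .$$
By the same lemma they agree where both are defined. Their domains are relatively closed in $(Z_j\cup-Z_j)\setminus E$, so together they form a continuous, odd, unit tangent field on that set.

Multiply this field by $\operatorname{dist}(x,E)$, or by $1$ if $E$ is empty, and extend it by zero on $E$. The result is continuous on the closed symmetric set $Z_j\cup-Z_j$. Extend it to the sphere by Tietze's theorem, take the odd part, and project onto the tangent spaces. The last two operations do not change the values on $Z_j\cup-Z_j$.

We obtain a continuous tangent field $V_j$ on $\mathbb S^{d-1}$ with $V_j(-x)=-V_j(x)$. It is a positive multiple of $F_j(x)$ whenever $x\in Z_j$ and $F_j(x)\ne0$. Consequently:

**(C)** For every $x\in\mathbb S^{d-1}$ and $v\notin\mathbb Rx$ there is $j$ with $x\in Z_j$ and $\langle V_j(x),v\rangle>0$.

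**Step 3: The immersion.** The bundle $T\mathbb{RP}^{d-1}$ consists of the pairs $(x,v)$ with $\|x\|=1$ and $v\perp x$, where $(x,v)$ is identified with $(-x,-v)$. Each $\langle V_j(x),v\rangle$ is thus a well-defined function on this bundle, linear on the fibres. For $v\ne0$, (C) applied to $\pm v$ shows that these $N$ numbers take both signs. Hence
$$(x,v)\longmapsto\big(\langle V_j(x)-V_N(x),v\rangle\big)_{j=1}^{N-1}$$
is injective on each fibre. Since $N-1>d-1$, Lemma 2.7(ii) gives an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^{N-1}$.

The bound $N\ge2d-6l$ is trivial if $d\le2l$. Otherwise put $m=\lfloor(d-1)/2\rfloor-l+1$. Then $1\le m<2^l$, so $\alpha(m)\le l$ and $2(m+\alpha(m)-1)\le d-1$. Restricting the immersion to a projective subspace and using Lemma 2.7(iv), we get
$$N-1>4m-2\alpha(m)\ge2d-6l .$$

**Step 4: Removing one field over a hyperplane.** By (A), we may relabel so that $b_N(y)>0$ for some $y$. Put $g=F_N(y)\ne0$. We claim that, for a unit vector $x\perp g$ and a nonzero vector $v\perp x$, the numbers
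$$\langle V_1(x),v\rangle,\ \dots,\ \langle V_{N-1}(x),v\rangle$$
are not all equal.

If they were all zero, (C) would make both $\langle V_N(x),v\rangle$ and $\langle V_N(x),-v\rangle$ positive. So, if the claim fails, we may replace $v$ by $-v$ if necessary and assume that they are all negative. For every unit vector $x'$ close to $x$ we then have $v\notin\mathbb Rx'$ and
$$\langle V_j(x'),v\rangle=\langle V_j(-x'),-v\rangle<0\quad\text{for }j<N.$$
Applying (C) to $(x',v)$ and $(-x',-v)$ gives $x',-x'\in Z_N$. Thus $b_N$ vanishes on the whole line $\mathbb Rz$ for every $z\in\mathbb R^d$ close to $x$.

Take $z_\pm=x\pm\varepsilon y$ with small $\varepsilon>0$. Since $x\perp g$,
$$\langle F_N(y),y-tz_\pm\rangle=(1\mp t\varepsilon)\,b_N(y).\tag{3.5}$$

Suppose that $\langle F_N(z_+),y\rangle\ge0$. By Lemma 3.6(ii),
$$\langle F_N(tz_+),y-tz_+\rangle=\langle F_N(tz_+),y\rangle\ge0\quad\text{for all }t>0.$$
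Pseudomonotonicity and (3.5) then give $1-t\varepsilon\ge0$ for all $t>0$, which is false.

Suppose next that $\langle F_N(z_-),y\rangle\le0$. By Lemma 3.6(ii), $\langle F_N(tz_-),y-tz_-\rangle\ge0$ for all $t<0$. This gives $1+t\varepsilon\ge0$ for all $t<0$, which is also false.

We conclude that
$$\langle F_N(z_-),y\rangle>0>\langle F_N(z_+),y\rangle .$$
Since $z_+=z_-+2\varepsilon y$, this contradicts (2.2). The claim is proved.

**Step 5: The bound $N\ge2^l+1$.** Let $\mathbb{RP}^{d-2}$ be the projective space of $g^\perp$. By Step 4, the map
$$(x,v)\longmapsto\big(\langle V_j(x)-V_{N-1}(x),v\rangle\big)_{j=1}^{N-2}$$
embeds the restriction of $T\mathbb{RP}^{d-1}$ to $\mathbb{RP}^{d-2}$ in the trivial bundle of rank $N-2$. Its orthogonal complement $\xi$ has rank $N-d-1$.

Put $q=2^l$, so that $d\le q\le2d-2$. In $\mathbb Z_2[a]/(a^{d-1})$ we have $(1+a)^q=1+a^q=1$. Lemma 2.7(iii) and the Whitney product formula give
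$$w(\xi)=(1+a)^{-d}=(1+a)^{q-d}.$$
The term $a^{q-d}$ is nonzero because $q-d\le d-2$. Stiefel–Whitney classes vanish in degrees above the rank, so $N-d-1\ge q-d$. Hence $N\ge2^l+1$, and the proof is complete. □

**Remark 3.9.** (i) The use of fixed fields with variable coefficients, made positive by adding a multiple of a linear relation, goes back to Debreu [11]. In his setting $d$ summands suffice. Theorem 3.8 shows that regular decompositions on the whole space, with a common solution, need asymptotically twice as many. Theorem 3.7 shows that no finite number suffices when the solution set is a Euclidean ball in $\mathbb R^3$.

(ii) Bianchi, Hadjisavvas and Schaible [21] showed that an operator $F$ on $\mathbb R^d$ for which both $F$ and $-F$ are pseudomonotone is a positive function times an affine map with skew-symmetric linear part. Lemma 3.6(ii) is a rigidity statement in the same spirit, but it assumes tangency at only two points.

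(iii) We do not determine $\nu(d)$ in every dimension. We also do not know whether $\nu_0(d)=\nu(d)$ in general, although Theorem 3.8 gives equality for $d=2,3,4,7,8$. Differentiability enters the lower bound only through Lemma 3.6(ii).

(iv) The lower bounds in Theorems 3.7 and 3.8 use the behaviour of $S_C$ at infinity, and we do not claim them for bounded feasible sets. The decompositions are built from $\mathrm{Fix}(S)$, so they are not methods for computing it.

## 4. Applications

Lemma 3.4 requires only condition (3.1). We apply it to three further problems in $\mathbb R^d$, $d\ge2$.

**4.1. Finite Families of Demicontractive Operators.** For fixed positive weights, the averaging step in [6] has a residual of the form $G=\sum_{k=1}^M\theta_k(I-S_k)$ with $\theta_k>0$. It can be decomposed with a length that does not depend on $M$.

**Theorem 4.1.** *Let $S_1,\dots,S_M:\mathbb R^d\to\mathbb R^d$ be continuous and demicontractive, and let $C=\bigcap_k\mathrm{Fix}(S_k)$. If $C$ is a point, $G$ has a decomposition of length $2d-1$. If $C$ is a nonempty polytope defined by $m$ inequalities, $G$ has one of length $m(m-1)$.*

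*Proof.* If $x\notin C$, then $S_kx\ne x$ for some $k$. Adding the inequalities (2.1) with weights $\theta_k$ gives (3.1). Now apply Lemmas 2.5, 3.4 and 3.5. □

**4.2. Variational Inequality Problem.** A point $p$ is a *Minty solution* for $G$ if $\langle G(x),x-p\rangle\ge0$ for all $x$. Up to approximation, this is the only restriction on a sum of sufficiently many pseudomonotone operators with a common solution.

**Theorem 4.2.** *Fix $p\in\mathbb R^d$ and $N\ge2d-1$. Consider the sums of $N$ continuous pseudomonotone operators on $\mathbb R^d$ that vanish at $p$. Their closure under locally uniform convergence is exactly the set of continuous operators for which $p$ is a Minty solution.*

*Proof.* One inclusion follows from (2.3). Conversely, let $G$ be continuous with Minty solution $p$. Taking $x=p+tv$ and letting $t\downarrow0$ shows that $G(p)=0$. For $\varepsilon>0$, the operator $x\mapsto G(x)+\varepsilon(x-p)$ satisfies (3.1) with $C=\{p\}$. It therefore has a decomposition of length $2d-1$, which can be padded with zero operators. Now let $\varepsilon\to0$. □

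**4.3. Equilibrium Problem.** An operator $F$ is *strongly pseudomonotone* if, for some $\gamma>0$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\gamma\|y-x\|^2$. A family containing one such operator can be shortened without changing its sum or its common solution.

**Theorem 4.3.** *Let $F_1,\dots,F_M$ be continuous pseudomonotone operators on $\mathbb R^d$ with a common zero $p$, and let $F_1$ be strongly pseudomonotone. Then $\sum_jF_j$ is a sum of $2d-1$ continuous pseudomonotone operators whose only common zero is $p$.*

*Proof.* We have $\langle\sum_jF_j(x),x-p\rangle\ge\gamma\|x-p\|^2$, so (3.1) holds with $C=\{p\}$. Apply Lemmas 2.5, 3.4 and 3.5(i). □

## 5. Examples

We finish with an explicit decomposition and with the values of the bounds in low dimensions.

**Example 5.1.** Let $S:\mathbb R^3\to\mathbb R^3$ be continuous and demicontractive with $\mathrm{Fix}(S)=\{0\}$, and let $G=I-S$. Let $u_1,\dots,u_4$ be the vertices of a regular tetrahedron inscribed in $\mathbb S^2$. Then $\sum_ju_j=0$ and $\sum_j\langle z,u_j\rangle u_j=\frac43z$ for all $z$. Put $F_j(0)=0$ and, for $x\ne0$,
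$$F_j(x)=\left(\frac{\|G(x)\|}{\|x\|}+\frac{3\langle x\times G(x),u_j\rangle}{4\|x\|^2}\right)u_j\times x\quad(1\le j\le4),\qquad F_5(x)=\frac{\langle G(x),x\rangle}{\|x\|^2}\,x .$$
All five scalar coefficients are positive, and $\|F_j\|\le\frac74\|G\|$. Hence the $F_j$ are pseudomonotone and continuous. The identity
$$(x\times G)\times x=\|x\|^2G-\langle G,x\rangle x$$
shows that their sum is $G$. By Theorem 3.8(ii), four summands do not suffice in general.

**Example 5.2.** The test problems in [6] are set in $\mathbb R^5$ and $\ell_2$. In $\mathbb R^5$, with coordinates $x_0,\dots,x_4$, the Wronskian has the seven components
$$\omega_m(x,y)=\sum_{i<k,\ i+k=m}(k-i)(x_iy_k-x_ky_i),\qquad1\le m\le7 .$$
They decompose every smooth demicontractive operator with one fixed point into nine regular summands, and nine is optimal. If the fixed point set of a continuous demicontractive operator is the cube $[-4,4]^5$, ninety summands suffice. If it is the Euclidean unit ball, a decomposition need not exist. In $\ell_2$, a decomposition need not exist even when the fixed point is unique.

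| $d$ | 2 | 3, 4 | 5–8 | 9, 10 | 11, 12 | 13, 14 | 15, 16 | 17, 18 |
|---|---|---|---|---|---|---|---|---|
| Lower bound for $\nu(d)$ | 3 | 5 | 9 | 17 | 17 | 17 | 17 | 33 |
| Upper bound for $\nu(d)$ | 3 | 5 | 9 | 17 | 21 | 25 | 29 | 33 |

TABLE 1. The bounds of Theorem 3.8.
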